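# A Short Proof of a Restricted Isometry Condition for Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lai and Liu that, when $\delta_{2k}<1/2$ and $q$ is small enough, $\ell_q$ minimization recovers every $k$-sparse solution of a linear system and is stable in $\ell_q$. The proof rests on one integral and the triangle inequality, and it works whenever $\delta_{2k}<1$ and $0<q<(1-\delta_{2k})/(4+4\delta_{2k})$. A second short argument covers all $0<q\le 1$ when $\delta_{2k}<1/\sqrt2$.

## 1 Introduction

Given a real $m\times n$ matrix $\Phi$ and a vector $\mathbf b$ in its range, compressed sensing asks for a solution $\mathbf x^*$ of

$$\min\{\|\mathbf x\|_0:\ \Phi\mathbf x=\mathbf b\},\tag{1}$$

where $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$. A vector is $k$-sparse if $\|\mathbf x\|_0\le k$. For an index set $T$, we obtain $\mathbf x_T$ from $\mathbf x$ by setting the entries outside $T$ to zero. Conditions for recovery are usually stated through the following constants of Candès and Tao [5].

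**Definition 1** *For an integer $s\ge1$, the restricted isometry constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ for which every $s$-sparse $\mathbf x\in\mathbb R^n$ satisfies*

$$(1-\delta)\|\mathbf x\|_2^2\le\|\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2.\tag{2}$$

A common substitute for (1) is to fix $q\in(0,1]$ and take a minimizer $\mathbf x^q$ of

$$\min\{\|\mathbf x\|_q^q:\ \Phi\mathbf x=\mathbf b\},\qquad \|\mathbf x\|_q^q=\sum_i|x_i|^q.\tag{3}$$

For $q=1$, Candès, 2008 [3] proved that (3) finds every $k$-sparse solution if $\delta_{2k}<\sqrt2-1$. Foucart and Lai, 2009 [8] reached $\delta_{2k}<2/(3+\sqrt2)\approx0.4531$ for all $q\in(0,1]$. By letting $q$ be small, Lai and Liu, 2011 [12, Theorem 3] obtained the result that concerns us here.

**Theorem 1 (Lai and Liu)** *Let $\mathbf x^*$ solve (1), with support $T_0$ of size $k$, and assume $\delta_{2k}<1/2$. Then there is $q_0\in(0,1]$ such that, for $0<q<q_0$, every minimizer $\mathbf x^q$ of (3) equals $\mathbf x^*$, and*

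$$\|\mathbf x-\mathbf x^q\|_q\le C_q\|\mathbf x-\mathbf x_{T_0}\|_q\quad\text{whenever }\Phi\mathbf x=\mathbf b,$$

*with $C_q$ depending only on $q$ and $\delta_{2k}$.*

Stronger results are known. Hsia and Sheu, 2013 [11] refined the method of [12], with computer assistance, to get exact recovery for $\delta_{2k}\le1/2$ and $q\le0.9181$. For $q=1$, Andersson and Strömberg, 2014 [1] reached $\delta_{2k}<4/\sqrt{41}$, and Cai and Zhang, 2014 [2] reached $\delta_{2k}<1/\sqrt2$. The latter bound is sharp by the examples of Davies and Gribonval [6], and Song and Xia [13] extended its proof to $q<1$.

Already in a 2010 preprint, Sun [14] showed that $\delta_{2k}<1$ suffices for small $q$. The range of $q$ was enlarged by Wu and Chen, 2013 [16] and by Wen, Li and Zhu, 2015 [15]. Zhang and Li, 2019 [17] found the optimal bound for each $q$.

Our contribution is a simpler proof. It gives the following form of Theorem 1.

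**Theorem 2** *Let $k\ge1$ and $\delta=\delta_{2k}<1$, and let*

$$0<q<q_0:=\frac{1-\delta}{4(1+\delta)},\qquad \rho:=(q/q_0)^{q/2}<1.$$

*For every minimizer $\mathbf x^q$ of (3), every $\mathbf x$ with $\Phi\mathbf x=\mathbf b$, and every index set $T$ with $|T|\le k$,*

$$\|\mathbf x-\mathbf x^q\|_q\le C_q\|\mathbf x-\mathbf x_T\|_q,\qquad C_q=\left(\frac{2(1+\rho)}{1-\rho}\right)^{1/q}.\tag{4}$$

*In particular, if $\Phi\mathbf x=\mathbf b$ has a $k$-sparse solution $\mathbf x^*$, then $\mathbf x^q=\mathbf x^*$.*

Theorem 1 is the case $\delta<1/2$, $T=T_0$. Neither $q_0$ nor $C_q$ involves $k$, $m$ or $n$ except through $\delta$.

We prove an elementary tail estimate in §2 and deduce Theorem 2 in §3. The remarks in §4 compare this proof with earlier ones. They also give a second proof of Theorem 1, which allows $q_0=1$.

## 2 Preliminary Results

For $0<q\le1$ we use two standard facts. One is $|a+b|^q\le|a|^q+|b|^q$. The other is Hölder's inequality in the form

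$$\|h_T\|_q^q\le k\left(\frac{\|h_T\|_2^2}{k}\right)^{q/2}\qquad\text{for }h\in\mathbb R^n,\ |T|\le k.\tag{5}$$

The next lemma is a case of the classical Stechkin estimate (cf. [9, §2.1]). What matters for us is the factor $q$ on its right-hand side.

**Lemma 1** *Let $0<q\le1/4$, and let $a_1\ge a_2\ge\cdots\ge0$ satisfy $\sum_i a_i^q\le k$. Then, for every integer $j\ge1$,*

$$\sum_{i>jk}a_i^2\le\frac{qk}{j^4}.$$

**Proof.** Since the sequence is nonincreasing, $i\,a_i^q\le k$. Thus $a_i^2\le(k/i)^{2/q}$, and

$$\sum_{i>jk}a_i^2\le\int_{jk}^\infty\Big(\frac kt\Big)^{2/q}dt=\frac{qk}{2-q}\,j^{\,1-2/q}\le\frac{qk}{j^4}.\qquad\blacksquare$$

## 3 Main Results and Proofs

As usual (cf. [10], [8]), recovery follows from an inequality on the null space of $\Phi$.

**Lemma 2** *With $\delta$, $q$ and $\rho$ as in Theorem 2,*

$$\|h_T\|_q^q\le\rho\,\|h_{T^c}\|_q^q\qquad\text{whenever }\Phi h=0\text{ and }|T|\le k.\tag{6}$$

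**Proof.** If $h_{T^c}=0$, then $h=0$ by (2). Otherwise, scale $h$ so that $\|h_{T^c}\|_q^q=k$. List the indices in $T^c$ by nonincreasing $|h_i|$, and cut the list into consecutive blocks $T_1,T_2,\dots$ of size $k$, the last possibly shorter.

The block $T_{j+1}$ comes after the first $jk$ indices of the list, so Lemma 1 gives $\|h_{T_{j+1}}\|_2\le\sqrt{qk}/j^2$. By (2), the equation $\Phi h=0$ and the triangle inequality,

$$\sqrt{1-\delta}\,\|h_T\|_2\le\|\Phi h_{T\cup T_1}\|_2=\Big\|\sum_{j\ge1}\Phi h_{T_{j+1}}\Big\|_2\le\sqrt{1+\delta}\,\sum_{j\ge1}\frac{\sqrt{qk}}{j^2}\le2\sqrt{(1+\delta)qk}.\tag{7}$$

That is, $\|h_T\|_2^2/k\le q/q_0$. Now (5) gives $\|h_T\|_q^q\le\rho k$, which is (6). ∎

**Proof of Theorem 2.** This step is standard. The vector $h=\mathbf x^q-\mathbf x$ satisfies $\Phi h=0$. Since $\mathbf x^q$ is a minimizer,

$$\|\mathbf x_T\|_q^q+\|\mathbf x_{T^c}\|_q^q\ge\|\mathbf x+h\|_q^q\ge\|\mathbf x_T\|_q^q-\|h_T\|_q^q+\|h_{T^c}\|_q^q-\|\mathbf x_{T^c}\|_q^q.$$

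With (6), this yields $(1-\rho)\|h_{T^c}\|_q^q\le2\|\mathbf x_{T^c}\|_q^q$. Using (6) again,

$$\|h\|_q^q\le(1+\rho)\|h_{T^c}\|_q^q\le\frac{2(1+\rho)}{1-\rho}\,\|\mathbf x_{T^c}\|_q^q,$$

which is (4). If $\mathbf x=\mathbf x^*$ is $k$-sparse and $T$ is its support, the right-hand side vanishes, so $\mathbf x^q=\mathbf x^*$. ∎

## 4 Remarks

The proof of Theorems 1 and 2 is complete and uses nothing from this section.

**Remark 4.1** The splitting into sorted blocks goes back to Candès, Romberg and Tao [4]. The closest earlier argument is Sun's [14], which also bounds $\|h_T\|_2$ by $\sqrt{(1+\delta)/(1-\delta)}$ times

$$\Sigma=\sum_{j\ge2}\|h_{T_j}\|_2.$$

The proofs differ in how they handle $\Sigma$. We keep the normalization $\|h_{T^c}\|_q^q=k$.

- Lai and Liu [12] derive $\Sigma\le\sqrt k$ from a converse of Hölder's inequality. This is too weak for the triangle inequality to succeed. They therefore expand a square, estimate the inner products $\langle\Phi h_{T_i},\Phi h_{T_j}\rangle$, introduce the share of the tail carried by $T_1$ as a parameter, maximize over it, and let $q\to0$.
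- Sun [14] obtains a bound for $\Sigma$ that tends to zero with $q$. It takes three technical lemmas, involving Lagrange multipliers and a case distinction.
- Wen, Li and Zhu [15], following [16], use an $\ell_q$ shifting inequality. They keep the inner products and the maximization of [12].

Applying Lemma 1 to each block gives $\Sigma\le2\sqrt{qk}$ at once, and all of those steps become unnecessary.

Our $q_0$ has a smaller numerical constant than those of [14]–[17]. Its order $1-\delta$ as $\delta\to1$ is nevertheless optimal, by the examples of [6] (see [14, §1]). The hypothesis $\delta_{2k}<1$ cannot be relaxed either: $\Phi=(1\ \ 1)$ has $\delta_2=1$, and $\Phi\mathbf x=1$ has two $1$-sparse solutions.

**Remark 4.2** Theorem 1 does not specify $q_0$. For a reader who wants the largest possible value, $q_0=1$, the following lemma replaces both Lemmas 1 and 2. Its proof uses no blocks. It tests $h$ against a single vector $w$ and applies (2) once, on a set chosen with the help of $w$.

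**Lemma 3** *Let $\delta=\delta_{2k}<1/\sqrt2$, so that $\gamma:=\delta/\sqrt{1-\delta^2}<1$. Then (6) holds for every $q\in(0,1]$ with $\rho=\gamma^q$.*

**Proof.** Let $h\ne0$ and $\Phi h=0$. By (2), $h$ has more than $2k$ nonzero entries. We may assume that $T$ indexes $k$ entries of $h$ of largest modulus, since this choice maximizes the left side of (6) and minimizes the right side. Scale $h$ so that

$$\max\{\|h_T\|_q^q,\ \|h_{T^c}\|_q^q\}=k.\tag{8}$$

For $i\notin T$ we have $k|h_i|^q\le\|h_T\|_q^q\le k$, so $|h_i|\le1$. Hence $\sum_{i\notin T}|h_i|\le\|h_{T^c}\|_q^q\le k$.

Put $w=(I-\Phi^\top\Phi)h_T$. Let $S$ consist of $k$ indices $i\notin T$ with the largest $|w_i|$, and let $\lambda=\min_{i\in S}|w_i|$. Then

$$\sum_{i\notin T}|w_i||h_i|\le\lambda k+\sum_{i\notin T}(|w_i|-\lambda)|h_i|\le\lambda k+\sum_{i\in S}(|w_i|-\lambda)=\sum_{i\in S}|w_i|.\tag{9}$$

By (2), the principal submatrix of the symmetric matrix $I-\Phi^\top\Phi$ on $T\cup S$ has its eigenvalues in $[-\delta,\delta]$. Therefore $\|w_{T\cup S}\|_2\le\delta\|h_T\|_2$. From $\Phi h=0$, (9) and the Cauchy–Schwarz inequality,

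$$\|h_T\|_2^2=\langle w,h\rangle\le\sum_{i\in T}|w_i||h_i|+\sum_{i\in S}|w_i|\le\delta\|h_T\|_2\sqrt{\|h_T\|_2^2+k}.$$

Dividing by $\|h_T\|_2$ and squaring gives $\|h_T\|_2^2\le\gamma^2k$. By (5), $\|h_T\|_q^q\le\gamma^qk<k$. So (8) forces $\|h_{T^c}\|_q^q=k$, and (6) follows. ∎

The proof of Theorem 2 used only (6) with $\rho<1$ and $0<q\le1$. Hence (4) and exact recovery hold, with $\rho=\gamma^q$, for all $q\in(0,1]$ when $\delta_{2k}<1/\sqrt2$. The constant playing the role of $\gamma$ in [12] is at least $\sqrt{\delta/(1-\delta)}\ge\gamma$. Thus we also recover every exponent allowed by the proof in [12], with a constant $C_q$ that is no larger.

**Remark 4.3** The threshold in Lemma 3 is that of [2] and [13], and the constant $\gamma$ also appears in [18]. Cai and Zhang write the tail of $h$ as a convex combination of sparse vectors, constructed by induction, and then use a quadratic identity with tuned parameters. Inequality (9) is the familiar dual form of that convexity statement. The matrix $I-\Phi^\top\Phi$ is borrowed from the analysis of iterative hard thresholding, as in [7]. Applying (9) to $w$ removes the need for both the decomposition and the identity.
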